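# The reversal rank-one proximal method: Acceleration and the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the proximal algorithm with the "reversal" rank-one metric of Lemaréchal and Sagastizábal minimizes a convex function, when neither smoothness nor growth is assumed. Proximal points are exact, and secants are formed from the proximal subgradients. Although no extrapolation is made, the error after $n$ steps is at most $2R^2/n^2$, where $R$ is the initial distance to a minimum. With bounded level sets in $\mathbb{R}^N$, the worst-case error is also $O(\varphi^{-n/N})$, where $\varphi$ is the golden ratio; here $N$ cannot be replaced by any positive number smaller than $N-1$. The scalar "poor man's" formula has neither property. A safeguarded bundle form keeps an $O(1/n^2)$ rate and a linear rate, both counted in descent-steps.

*Keywords:* Convex optimization; Proximal point; Quasi-Newton; Worst-case complexity; Bundle method

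## 1. Introduction, notation, main results

We are concerned with minimizing a closed proper convex function $f$ on $\mathbb{R}^N$, whose infimum is denoted by $\bar f$. For this purpose, Lemaréchal and Sagastizábal [12,13] let the metric of the proximal-point algorithm vary according to *reversal* quasi-Newton formulae. Their symmetric rank-one version is the following (formulae (19) and (21) in [13]).

**Algorithmic Pattern (AP)**

*Step 0.* Take $x_0$, a subgradient $G_{-1}\in\partial f(x_0)$, and $M_0=I$. Set $n=0$.

*Step 1.* Let $x_{n+1}$ minimize $f(y)+\frac12(y-x_n)^{\rm T}M_n(y-x_n)$. Set
$$\xi_n:=x_{n+1}-x_n,\qquad G_n:=-M_n\xi_n\in\partial f(x_{n+1}).$$
If $G_n=0$, stop: $x_{n+1}$ is optimal.

*Step 2.* With $v_n:=G_n-G_{n-1}$, set
$$M_{n+1}=M_n-\frac{M_n\xi_n\xi_n^{\rm T}M_n}{v_n^{\rm T}\xi_n+\xi_n^{\rm T}M_n\xi_n}.\tag{1}$$
Increase $n$ and return to Step 1.

Any positive-definite $M_0$ is reduced to $I$ by a change of variables. We allow $v_n^{\rm T}\xi_n=0$, which makes $M_{n+1}$ singular. Step 1 can always be performed if $f$ is inf-compact or strictly convex, and our results apply to whichever iterates it produces. In [13], $v_n$ may also be formed from arbitrary subgradients. That choice coincides with ours for differentiable $f$, and we do not study it otherwise.

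When $v_n^{\rm T}\xi_n>0$ and $M_n$ is invertible, (1) reads $M_{n+1}^{-1}=M_n^{-1}+\xi_n\xi_n^{\rm T}/v_n^{\rm T}\xi_n$. The formula thus accumulates inverse curvatures instead of approximating a Hessian, and it keeps its meaning when there is no Hessian to approximate. This suggests a question: *what speed does (1) guarantee from convexity alone?*

Theorem 4.1 of [13] shows that $\{x_n\}$ is minimizing if the set of minima is nonempty and bounded and $v_n^{\rm T}\xi_n>0$ throughout; it gives no rate. We prove the following.

- For all $z$, $f(x_n)-f(z)\leqslant 2|x_0-z|^2/n^2$. This order is optimal in high dimension (Section 3).
- If the level set $\{f\leqslant f(x_0)\}$ has finite diameter $D$, then
$$f(x_n)-\bar f\leqslant 6\sqrt N\,D^2\varphi^{-n/N},\qquad \varphi:=\tfrac12(1+\sqrt5).$$
As $\varepsilon\downarrow0$, the worst-case number of iterations to reach the accuracy $\varepsilon D^2$ lies between $(N-1-o(1))\log_\varphi(1/\varepsilon)$ and $(N+o(1))\log_\varphi(1/\varepsilon)$ (Section 4).
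- The poor man's formula, used in the experiments of [13], can leave an error of order $n^{-1-\eta}$ in the plane, for any $\eta>0$ (Section 4.3).
- For finite-valued inf-compact $f$, a safeguarded bundle form needs $O(\varepsilon^{-1/2})$, and also $O(N\log(1/\varepsilon))$, descent-steps (Section 5).

Let us compare with earlier work. With a constant metric, the proximal-point algorithm has worst-case error of order $1/n$ [7,19]. Extrapolation gives $1/n^2$ [8], as does minimization over well-chosen subspaces in the smooth case [6]. Relaxation schedules without momentum give about $n^{-1.27}$ [20]. Among quasi-Newton methods, the accelerated rates of [11] come from an outer extrapolation scheme. For BFGS on smooth convex functions with bounded level sets, the recent bound of [5] is $O(1/n)$.

The work closest to our first result is that of Ochs and Pock [18]. They identify an "identity minus low rank" metric with an optimized extrapolation. For the resulting method they obtain $O(1/n)$, and say that they cannot guarantee $O(1/n^2)$ without hybridizing it.

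The linear or superlinear rates for quasi-Newton and bundle methods in [1,5,13,15,16] all require strong convexity or a growth condition. Of course, any rate can be forced on the exact proximal algorithm by shrinking the whole matrix fast enough [7]; a trust-region control with a linear rate is given in [14]. Our subject is different: (1) has no schedule and no parameter, and it leaves the metric untouched in the directions not yet explored. All our bounds count proximal steps or descent-steps, not calls to a subgradient oracle.

Throughout, we write $|u|_n^2:=u^{\rm T}M_nu$. Given a reference point $z$, we set
$$b_n:=|\xi_n|_n^2=-G_n^{\rm T}\xi_n,\qquad r_n:=f(x_n)-f(z),$$
$$\rho_n:=|x_n-z|_n^2,\qquad p_n:=G_n^{\rm T}(x_{n+1}-z).$$

## 2. Basic properties of the reversal formula

The denominator in (1) equals $a_n:=-G_{n-1}^{\rm T}\xi_n$. Hence (AP) has the form
$$M_0=I,\qquad G_n=-M_n\xi_n,\qquad M_{n+1}=M_n-G_nG_n^{\rm T}/a_n.\tag{2}$$

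Our first lemma uses only (2), and will serve again in Section 5 with another $a_n$. Part (ii) is the variable metric Fejér relation (see [3]), in which we keep the term due to the change of metric. Determinants are a classical tool for quasi-Newton methods [2]; shifted determinants as in (iii) are familiar in online learning [9].

**Lemma 2.1.** *Let (2) hold with positive numbers $a_n\geqslant b_n$.*

(i) *$0\preceq(1-b_n/a_n)M_n\preceq M_{n+1}\preceq M_n\preceq I$, and $|G_n|^2\leqslant b_n$.*

(ii) *For every reference point $z$,*
$$\rho_n-\rho_{n+1}=b_n+2p_n+p_n^2/a_n.\tag{3}$$

(iii) *For $\lambda>0$, set $\tilde M_n:=M_n+\lambda I$ and*
$$\beta_n:=G_n^{\rm T}\tilde M_n^{-1}G_n,\qquad c_n:=G_n^{\rm T}\tilde M_{n+1}^{-1}G_n,\qquad d_n:=\frac{\det\tilde M_n}{\det\tilde M_{n+1}}\geqslant1.$$
*Then, with $n\geqslant1$ in the last inequality,*
$$\beta_n=(1-1/d_n)a_n,\qquad c_n=(d_n-1)a_n,\tag{4}$$
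$$b_n^2\leqslant\beta_n(b_n+\lambda|\xi_n|^2),\qquad (G_{n-1}^{\rm T}\xi_n)^2\leqslant c_{n-1}(b_n+\lambda|\xi_n|^2).\tag{5}$$

**Proof.** (i) If $M_n\succeq0$, the Cauchy–Schwarz inequality gives $(G_n^{\rm T}u)^2\leqslant b_n|u|_n^2$. The matrix inequalities follow by induction, and $M_n^2\preceq M_n$ gives $|G_n|^2\leqslant b_n$.

(ii) Expand $x_n-z=(x_{n+1}-z)-\xi_n$ to get $\rho_n=|x_{n+1}-z|_n^2+2p_n+b_n$. By (2), the first term is $\rho_{n+1}+p_n^2/a_n$.

(iii) Apply the determinant formula for rank-one corrections to $\tilde M_{n+1}=\tilde M_n-G_nG_n^{\rm T}/a_n$, in both directions, to obtain (4). The relations (5) are Cauchy–Schwarz inequalities for the metric $\tilde M_n$. □

A large $a_n$ makes the update negligible. This can happen at a kink, where $G_{n-1}$ may predict far more decrease than is obtained. Inequality (7) below says that it cannot happen twice in a row.

**Lemma 2.2.** *As long as (AP) has not stopped, $0<b_n\leqslant f(x_n)-f(x_{n+1})\leqslant a_n$, so that Lemma 2.1 applies. Moreover,*
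$$\Big(\frac1{b_n}-\frac1{a_n}\Big)(G_n^{\rm T}u)^2\leqslant|u|_{n+1}^2\quad\text{for all }u,\tag{6}$$
$$\frac1{b_n}\leqslant\frac1{a_n}+\frac1{a_{n+1}}.\tag{7}$$

**Proof.** Inductively $M_n\succeq0$, so $G_n\neq0$ implies $b_n>0$. The two bounds on $f(x_n)-f(x_{n+1})$ are the subgradient inequalities for $G_n\in\partial f(x_{n+1})$ and $G_{n-1}\in\partial f(x_n)$. Next, (6) follows from (2) and $|u|_n^2\geqslant(G_n^{\rm T}u)^2/b_n$. With $u=\xi_{n+1}$, it gives $(1/b_n-1/a_n)a_{n+1}^2\leqslant b_{n+1}\leqslant a_{n+1}$, which is (7). □

## 3. Acceleration without extrapolation

**Theorem 3.1.** *For all $z\in\mathbb{R}^N$, $j\geqslant0$ and $n\geqslant1$, the iterates of (AP) satisfy*
$$f(x_{j+n})-f(z)\leqslant\frac{2|x_j-z|_j^2}{n^2}\leqslant\frac{2|x_j-z|^2}{n^2}.$$

**Proof.** We use only (3) and Lemma 2.2, so we may shift the indices and take $j=0$. Assume $r_n>0$, as otherwise there is nothing to prove. For $k<n$, set $\Delta_k:=r_k-r_{k+1}\in[b_k,a_k]$. Convexity gives $p_k\geqslant r_{k+1}>0$, so by (3)
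$$2r_{k+1}+r_{k+1}^2/a_k\leqslant\rho_k-\rho_{k+1}.\tag{8}$$
Since $r_k^2-r_{k+1}^2\leqslant a_k(r_k+r_{k+1})$, we also have
$$r_k^2/a_k\leqslant r_k+\rho_k-\rho_{k+1}.\tag{9}$$

Now consider
$$T_k:=\frac{r_kr_{k+1}}{\Delta_k}=r_{k+1}+\frac{r_{k+1}^2}{\Delta_k}\leqslant r_{k+1}+\frac{r_{k+1}^2}{b_k}.$$
For $k\leqslant n-2$, use (7), then (9) at the index $k+1$, then (8):
$$T_k\leqslant r_{k+1}+\frac{r_{k+1}^2}{a_k}+\frac{r_{k+1}^2}{a_{k+1}}\leqslant\rho_k-\rho_{k+2}.$$
For $k=n-1$, use (6) with $u=x_n-z$, then (8):
$$T_{n-1}\leqslant r_n+r_n^2/a_{n-1}+\rho_n\leqslant\rho_{n-1}.$$
Altogether, $\sum_{k<n}T_k\leqslant\rho_0+\rho_1\leqslant2\rho_0$. On the other hand, $\sum_{k<n}1/T_k=1/r_n-1/r_0$. The Cauchy–Schwarz inequality gives $n^2\leqslant2\rho_0/r_n$. □

Thus every infinite sequence generated by (AP) is minimizing, with no assumption on the set of minima. Besides, the bound holds from every index $j$, so no restart is needed to exploit growth. For example, if $f-\bar f\geqslant\ell\,{\rm dist}^2(\cdot,{\rm Argmin}f)$ on the initial level set, the error is at least halved every $\lceil2/\sqrt\ell\,\rceil$ iterations, although $\ell$ is unknown to the algorithm.

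Nesterov's worst-case quadratic shows that the order $1/n^2$ cannot be improved.

**Proposition 3.2.** *Let $N=2n+1$ and $x_0=0$. There is a strictly convex quadratic $f$, with minimum $\bar x$, for which*
$$f(x_n)-\bar f\geqslant\frac{3|x_0-\bar x|^2}{32(n+1)^2}.$$
*This holds for (AP), and for any other choice of matrices $M_k\succeq0$ such that the range of $I-M_k$ lies in the span of $G_0,\dots,G_{k-1}$.*

**Proof.** Let $A$ be the tridiagonal matrix $(-1,2,-1)$, let $F(x):=\frac18x^{\rm T}Ax-\frac14e_1^{\rm T}x$, and let $E_k$ be the span of the first $k$ basis vectors. The proof of Theorem 2.1.7 in [17] shows that $\nabla F(E_k)\subset E_{k+1}$, and that $F-\min F$ is at least the stated quantity on $E_n$.

Because $0\prec\nabla^2F\prec I$, $F$ is the Moreau–Yosida regularization, in the metric $I$, of a strictly convex quadratic $f\geqslant F$ with the same minimum point and value. Then $G_k=\nabla F(x_{k+1}+G_k)$, while $x_{k+1}+G_k=x_k+(I-M_k)\xi_k$. By induction this point lies in $E_k$, so $G_k$ and $x_{k+1}$ lie in $E_{k+1}$. □

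## 4. Linear convergence without growth

In this section $f$ is inf-compact, $z$ is a minimum of $f$, and $D$ is the diameter of $\{f\leqslant f(x_0)\}$.

### 4.1. The upper bound

The proof rests on an alternative: each iteration reduces either $\det\tilde M_n$ or the squared subgradient norm $c_n$. As long as the error exceeds $\varepsilon$, both are bounded from below by powers of $\varepsilon$. The golden ratio comes from the equation $(d-1)^2=d$, which marks the point where $c_n$ is no longer forced to decrease.

**Theorem 4.1.** *For every inf-compact convex $f$ and all $n\geqslant1$, the iterates of (AP) satisfy*
$$f(x_n)-\bar f\leqslant6\sqrt N\,D^2\varphi^{-n/N}.$$

**Proof.** The case $D=0$ is trivial. Replacing $f$ by $f(D\,\cdot)/D^2$ does not change the matrices, so we take $D=1$. Then
$$|\xi_k|\leqslant1,\qquad r_{k+1}\leqslant p_k\leqslant|G_k|\leqslant\lambda_{\max}(M_k)\leqslant1,\tag{10}$$
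which settles the case of $x_1$. Fix $n\geqslant1$ with $\varepsilon:=r_{n+1}>0$, and apply Lemma 2.1(iii) with
$$\lambda:=\frac{\varepsilon^2}{4N},\qquad\omega:=1+\frac1{4N}.$$
For $k\leqslant n$ we have $b_k\geqslant|G_k|^2\geqslant\varepsilon^2$, hence $b_k+\lambda|\xi_k|^2\leqslant\omega b_k$. For $1\leqslant k\leqslant n$, (5) therefore gives $b_k\leqslant\omega\beta_k$ and $a_k^2\leqslant\omega c_{k-1}b_k$. With (4), we obtain $a_k\leqslant\omega^2(1-1/d_k)c_{k-1}$, and so
$$c_k\leqslant\omega^2\,\frac{(d_k-1)^2}{d_k}\,c_{k-1}.\tag{11}$$

The function $s\mapsto\ln[(e^s-1)^2/e^s]$ has the decreasing derivative $\coth(s/2)$ on $s>0$. At $s=2\ln\varphi$ its value is $0$ and its slope is $\sqrt5$. By concavity,
$$(d-1)^2/d\leqslant(d/\varphi^2)^{\sqrt5}\quad\text{for all }d\geqslant1.$$
Set $q:=1/\sqrt5$. Since $c_0=d_0\beta_0\leqslant d_0$, we have $c_0^q\leqslant d_0$. Repeated use of (11) then yields
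$$c_{n-1}^q\leqslant(\omega^q/\varphi)^{2(n-1)}\,d_0d_1\cdots d_{n-1}.\tag{12}$$

Let $\Lambda:=\lambda_{\max}(\tilde M_n)$. From (10), $\Lambda\geqslant\varepsilon$ and $c_{n-1}\geqslant\varepsilon^2/\Lambda$. Furthermore,
$$d_0\cdots d_{n-1}=\frac{\det\tilde M_0}{\det\tilde M_n}\leqslant\frac{(1+\lambda)^N}{\lambda^{N-1}\Lambda}\leqslant\frac{2}{\lambda^{N-1}\Lambda}.$$
Insert these bounds in (12) and use $\Lambda^{1-q}\geqslant\varepsilon^{1-q}$. With $\nu:=N-(1-q)/2$, the result is
$$\varepsilon^{2\nu}\leqslant2(4N)^{N-1}(\omega^q/\varphi)^{2(n-1)}.$$
Here $2(4N)^{N-1}\leqslant(4N)^\nu$, because $\nu>N-\frac12$. Also $\omega^q/\varphi\leqslant\varphi^{-\nu/N}$, because $Nq\ln\omega\leqslant q/4<0.12<(N-\nu)\ln\varphi$. We conclude that
$$r_{n+1}=\varepsilon\leqslant2\sqrt N\,\varphi^{-(n-1)/N}\leqslant6\sqrt N\,\varphi^{-(n+1)/N}.\qquad\square$$

Convergence need not be faster than linear, even on a fixed smooth function. Let $s\in\,]0,1[$ solve $s^2+s^3=1$, and take $f(x)=(1-s)x^4/(4s^3)$ with $x_0=1$. Then (AP) gives $x_n=s^n$ and $M_n=s^{2n}$.

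### 4.2. The golden ratio cannot be improved

To build examples, we choose the iterates first and interpolate a convex function afterwards, as is usual in worst-case analysis [19].

**Lemma 4.2.** *Let points $x_0,x_1,\dots$ and bounded vectors $G_{-1},G_0,\dots$ be given, one vector $G_{j-1}$ for each point $x_j$. Assume that*
$$(G_k-G_i)^{\rm T}\xi_k\geqslant0\ \text{ for }i<k,\qquad(G_k-G_i)^{\rm T}\xi_k\leqslant0\ \text{ for }i>k.\tag{13}$$
*Set $f_0:=0$, $f_{k+1}:=f_k+G_k^{\rm T}\xi_k$, and $l_i(x):=f_{i+1}+G_i^{\rm T}(x-x_{i+1})$. Then $\psi:=\sup_il_i$ is convex and Lipschitzian, with $\psi(x_j)=f_j$ and $G_{j-1}\in\partial\psi(x_j)$.*

**Proof.** The number $f_j-l_i(x_j)$ vanishes at $j=i+1$, and it changes by $(G_k-G_i)^{\rm T}\xi_k$ when $j$ goes from $k$ to $k+1$. By (13), it is nonnegative for all $j$. □

Our example uses $N-1$ directions in turn. In each of them, every iteration divides the metric by $\varphi^2$. Meanwhile, almost no progress is made along a last direction, in which $f$ decreases with a small slope.

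**Theorem 4.3.** *Let $N\geqslant2$ and $n=(N-1)L$, with an integer $L\geqslant2$. There are a finite-valued inf-compact convex $f$ on $\mathbb{R}^N$, a point $x_0$ and $G_{-1}\in\partial f(x_0)$, for which (AP) produces positive-definite matrices $M_0,\dots,M_n$ and*
$$f(x_n)-\bar f\geqslant\frac{D^2}{500\,n^N}\,\varphi^{-n/(N-1)}>0.$$

**Proof.** *The matrices.* Let $e_0,\dots,e_{N-2},e_*$ be an orthonormal basis, and set
$$t:=1/\varphi,\qquad\gamma:=n^{-1/2},\qquad\sigma:=\sqrt{1-\gamma^2},\qquad z_k:=\sigma^{-k}e_*.$$
Note that $t+t^2=1$, $\sigma>t$ and $\sigma^n\geqslant\frac12$. Starting from $M_0=I$, define for $0\leqslant k<n$
$$u_k:=\begin{cases}\sqrt{\sigma^2-t^2}\,e_j+\gamma z_k&\text{if }k=jL,\\[2pt](\sigma/t)u_{k-1}+(1-t)\gamma z_k&\text{otherwise,}\end{cases}$$
and then $w_k:=M_ku_k$, $M_{k+1}:=M_k-w_kw_k^{\rm T}$. We claim that
$$|z_k|_k^2=1,\qquad w_k^{\rm T}z_k=\gamma,\qquad w_k^{\rm T}u_k=1-t^2.\tag{14}$$

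The first equality is clear for $k=0$. If (14) holds at $k-1$, then
$$|z_k|_k^2=(1-\gamma^2)/\sigma^2=1,\qquad M_ku_{k-1}=t^2w_{k-1},\qquad w_{k-1}^{\rm T}z_k=\gamma/\sigma.$$
When $k=jL$, all the earlier $u_i$ and $w_i$ are orthogonal to $e_j$. Hence $M_ke_j=e_j$, and the last two equalities in (14) follow at once. For the other $k$,
$$w_k^{\rm T}z_k=t\gamma+(1-t)\gamma=\gamma,$$
$$w_k^{\rm T}u_k=\sigma^2(1-t^2)+2t(1-t)\gamma^2+(1-t)^2\gamma^2=1-t^2.$$
This proves (14). By Cauchy–Schwarz, it also shows that $M_{k+1}\succeq t^2M_k\succ0$.

*The iterates.* For $k\geqslant1$ we compute
$$\kappa_k:=w_{k-1}^{\rm T}u_k=\begin{cases}\gamma^2/\sigma&\text{if }L\text{ divides }k,\\ \sigma+t^2\gamma^2/\sigma&\text{otherwise.}\end{cases}$$
Both values are at most $1$; for the second, this is equivalent to $t\leqslant\sigma$. Define the nonincreasing sequence $h_0:=1$, $h_k:=\kappa_kh_{k-1}$, and set
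$$x_0:=0,\qquad\xi_k:=h_ku_k,\qquad G_k:=-h_kw_k,\qquad G_{-1}:=-e_*/\gamma.$$
Then $a_k=-G_{k-1}^{\rm T}\xi_k=h_k^2$ and $b_k=th_k^2$, so (2) holds.

*Convexity.* We check (13). For $i>k$,
$$-G_i^{\rm T}\xi_k=\xi_i^{\rm T}M_i\xi_k\leqslant\sqrt{b_ib_k}\leqslant b_k=-G_k^{\rm T}\xi_k.$$
For $i<k$, we argue by induction on $k$. The vector $\xi_k$ is a nonnegative combination of $e_*$ and of either $e_j$ (if $k=jL$) or $\xi_{k-1}$. The scalar product of $G_{k-1}-G_i$ with each of these is nonnegative:

- with $e_*$, because the sequence $-G_{-1}^{\rm T}e_*=1/\gamma$, $-G_i^{\rm T}e_*=\gamma\sigma^ih_i$ ($i\geqslant0$) is decreasing;
- with $e_j$, because this product is zero;
- with $\xi_{k-1}$, by the induction hypothesis.

Hence $(G_k-G_i)^{\rm T}\xi_k\geqslant(G_k-G_{k-1})^{\rm T}\xi_k=a_k-b_k>0$. Let $\psi$ be the function given by Lemma 4.2.

*The error.* We have $\sigma^k|u_k|\leqslant1$ when $L$ divides $k$, and $\sigma^k|u_k|\leqslant\varphi\,\sigma^{k-1}|u_{k-1}|+1$ otherwise. Thus $|\xi_k|\leqslant|u_k|\leqslant2\varphi^{L+1}$, and all the $x_k$ have norm at most $S:=2n\varphi^{L+1}$. Take
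$$f:=\psi+K\,{\rm dist}(\cdot,B(0,2S)),$$
with $K$ so large that $\{f\leqslant0\}\subset B(0,3S)$; then $D\leqslant6S$. Since $G_k=-M_k\xi_k\in\partial f(x_{k+1})$ and $M_k\succ0$, the points $x_k$ are the iterates of (AP) on $f$.

Each $l_i$ decreases along $e_*$ at a rate at least $\gamma\sigma^{n-1}h_{n-1}$, and $h_{n-1}\geqslant\gamma^{2(N-2)}\sigma^n$. Therefore
$$f(x_n)-\bar f\geqslant\psi(x_n)-\psi(x_n+Se_*)\geqslant\tfrac14S\,n^{3/2-N}.$$
Divided by $D^2\leqslant36S^2$, this is at least $n^{1/2-N}\varphi^{-L}/(288\varphi)$, and $288\varphi<500$. □

Since $f(x_n)$ is nonincreasing, Theorems 4.1 and 4.3 together give the following.

**Corollary 4.4.** *Let $n_N(\varepsilon)$ be the least number of iterations of (AP) that guarantees an error at most $\varepsilon D^2$, for all inf-compact convex functions on $\mathbb{R}^N$ and all initializations. Then*
$$N-1\leqslant\liminf_{\varepsilon\downarrow0}\frac{n_N(\varepsilon)}{\log_\varphi(1/\varepsilon)}\leqslant\limsup_{\varepsilon\downarrow0}\frac{n_N(\varepsilon)}{\log_\varphi(1/\varepsilon)}\leqslant N.$$

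### 4.3. The poor man's formula

The scalar variant of [13] takes $M_n=\mu_nI$ and replaces (1) by
$$1/\mu_{n+1}=1/\mu_n+v_n^{\rm T}\xi_n/|v_n|^2.\tag{15}$$
It is 2-step superlinearly convergent on strongly convex functions [13, Theorem 4.4]. Without a growth condition, it may do nothing at all.

**Proposition 4.5.** *For every $\eta>0$, there are a finite-valued inf-compact convex $f$ on $\mathbb{R}^2$ and an initialization for which (15) gives, for all $n$,*
$$\mu_n=1,\qquad f(x_n)-\bar f\geqslant(n+2)^{-1-\eta}/(1+\eta).$$

**Proof.** Prescribe the norms $|G_k|=(k+2)^{-1-\eta/2}$ for $k\geqslant-1$. The angles $\vartheta_k:=\arccos(|G_{k+1}|/|G_k|)$ are decreasing. Obtain the direction of $G_{k+1}$ by rotating that of $G_k$ through $(-1)^k\vartheta_k$, and set $x_0:=0$, $\xi_k:=-G_k$. Then $v_k\neq0$ and $v_k^{\rm T}\xi_k=0$, so (15) keeps $\mu_k=1$.

For $i<k$, the angle between $G_i$ and $G_k$ is an alternating sum, at most $\vartheta_i$. Hence $G_i^{\rm T}G_k\geqslant|G_{i+1}||G_k|\geqslant|G_k|^2$. For $i>k$, clearly $G_i^{\rm T}G_k\leqslant|G_k|^2$. This is (13), and Lemma 4.2 gives a 1-Lipschitzian function $\psi$.

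The $x_k$ stay in some ball $B$, since $\sum|G_k|<\infty$. For $f:=\psi+2\,{\rm dist}(\cdot,B)$ they are the iterates of the algorithm, and $f(x_n)-\bar f\geqslant\sum_{k\geqslant n}|G_k|^2$. Comparison with an integral ends the proof. □

## 5. An implementable form

Now let $f$ be finite-valued, and known through an oracle returning $f(y)$ and $g(y)\in\partial f(y)$. The model $\check f$ is the maximum of all the linearizations collected so far. We keep (1), except for a safeguard on its denominator, and we do not use the curve-search of [13].

**Rank-one Bundle Algorithm (RB)**

*Step 0.* Choose $m\in\,]0,1[$ and $\theta\in\,]0,\frac12]$. Call the oracle at $x_0$; set $G_{-1}=g(x_0)$, $M_0=I$, $n=0$.

*Step 1.* Let $y$ minimize $\check f+\frac12|\cdot-x_n|_n^2$, and set $\delta:=f(x_n)-\check f(y)$. If $\delta=0$, stop. Otherwise call the oracle at $y$ and enrich the model.

*Step 2 (null-step).* If $f(y)>f(x_n)-m\delta$, return to Step 1.

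*Step 3 (descent-step).* Set $x_{n+1}=y$, $\delta_n=\delta$ and $\alpha_n=-G_{n-1}^{\rm T}\xi_n$. Apply (2) with
$$a_n:=\max\{\alpha_n,\ \delta_n/(1-\theta)\}.$$
Increase $n$ and return to Step 1.

The metric is fixed during null-steps. It is then classical that a center is optimal if the algorithm stops there, or makes infinitely many null-steps from it [10, §XV.3.2]. It remains to count the descent-steps.

**Theorem 5.1.** *Let $f$ be finite-valued and convex, with a minimum $z$. For $n\geqslant2$, the centers of (RB) satisfy*
$$r_n\leqslant\frac{4\,(|x_0-z|^2+3r_0/m)}{m\theta\,(n-1)^2}.\tag{16}$$
*If the initial level set has diameter $0<D<\infty$, and $r_n\geqslant\varepsilon D^2$ with $0<\varepsilon\leqslant1$, then*
$$n\leqslant1+\frac4m\ln\frac{4r_0}{m\varepsilon^2D^2}+\frac{8N}{m^2\theta^2}\ln\Big(1+\frac{32}{(m\theta\varepsilon)^2}\Big).\tag{17}$$

**Proof.** The aggregate linearization $f(x_k)-\delta_k+G_k^{\rm T}(\cdot-x_{k+1})$ minorizes $f$ and all later models. Evaluate it at $x_k$, at $z$ and at $x_{k+2}$, using the descent-test in the last case:
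$$b_k\leqslant\delta_k,\qquad r_k\leqslant p_k+\delta_k,\qquad\delta_{k+1}\leqslant(1-m)\delta_k+\alpha_{k+1}.\tag{18}$$
So Lemma 2.1 applies, and $M_{k+1}\succeq\theta M_k\succ0$. For $k\geqslant1$, it follows that
$$\alpha_k=\xi_{k-1}^{\rm T}M_{k-1}\xi_k\leqslant\sqrt{\delta_{k-1}b_k/\theta}.\tag{19}$$

*Proof of (16).* Assume $r_n>0$. From (18), $p_k^2\geqslant\frac12r_k^2-\delta_k^2$. Since $\delta_k\leqslant a_k$, (3) gives
$$2r_k+r_k^2/(2a_k)\leqslant\rho_k-\rho_{k+1}+3\delta_k.$$
The right-hand sides sum to at most $\rho_0+3r_0/m$. By (19) and the descent-test, $m\theta a_k\leqslant m(\delta_{k-1}+\delta_k)\leqslant r_{k-1}-r_{k+1}$. Hence, for $1\leqslant k<n$,
$$\frac{r_{k-1}r_{k+1}}{r_{k-1}-r_{k+1}}=r_{k+1}+\frac{r_{k+1}^2}{r_{k-1}-r_{k+1}}\leqslant\frac2{m\theta}\Big(2r_k+\frac{r_k^2}{2a_k}\Big).$$
The reciprocals of the left-hand sides sum to at most $2/r_n$, and Cauchy–Schwarz gives (16).

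*Proof of (17).* Rescale so that $D=1$. For $k<n$, (18) gives $\varepsilon\leqslant r_k\leqslant|G_k|+\delta_k\leqslant\sqrt{\delta_k}+\delta_k$. Therefore $a_k\geqslant\delta_k\geqslant\varepsilon^2/4$. Take $\lambda:=(m\theta\varepsilon)^2/32$ in Lemma 2.1(iii). From (5), $b_k\leqslant\beta_k+\lambda$, so by (4)
$$b_k/a_k\leqslant\ln d_k+m^2\theta^2/8.\tag{20}$$

For $1\leqslant k<n$, (18) and (19) imply $\delta_k\leqslant\delta_{k-1}+\delta_{k-1}/(2\theta)+\delta_k/2$. Hence $\delta_k\leqslant2\delta_{k-1}/\theta$, and then $a_k\leqslant4\delta_{k-1}/\theta$. They also imply $\delta_k\leqslant(1-m/2)\delta_{k-1}+b_k/(2m\theta)$. Together with (20), this yields
$$\ln\frac{\delta_k}{\delta_{k-1}}\leqslant-\frac m2+\frac2{m\theta^2}\,\frac{b_k}{a_k}\leqslant-\frac m4+\frac2{m\theta^2}\ln d_k.$$
Sum over $k=1,\dots,n-1$, and use $\delta_0\leqslant r_0/m$, $\delta_{n-1}\geqslant\varepsilon^2/4$ and $\prod d_k\leqslant(1+1/\lambda)^N$. □

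## 6. Conclusion

The reversal rank-one formula, with no added parameter, turns the exact proximal-point algorithm into an accelerated descent method. On inf-compact convex functions it also converges linearly, and its worst case is one factor of the golden ratio every $N-1$ to $N$ iterations. The scalar formula has neither guarantee.

Two questions remain open. The first is the exact constant between $N-1$ and $N$ in Corollary 4.4. The second concerns null-steps. As $M_n$ decreases, the proximal subproblems may become harder, and Theorem 5.1 claims no improvement in the total number of oracle calls. Such an improvement would probably require a rule that also increases the metric at null-steps.

## References

[1] J.V. Burke and M. Qian, On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating, *Mathematical Programming* 88 (2000) 157–181.

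[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

[3] P.L. Combettes and B.C. Vũ, Variable metric quasi-Fejér monotonicity, arXiv:1206.5705 (2012).

[4] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, *SIAM Journal on Optimization* 33 (2023) 424–454. (Counts of descent- and null-steps for scalar metrics, for comparison with Section 5.)

[5] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009 (2026).

[6] Y. Drori and A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Mathematical Programming* 184 (2020) 183–220.

[7] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization* 29 (1991) 403–419.

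[8] O. Güler, New proximal point algorithms for convex minimization, *SIAM Journal on Optimization* 2 (1992) 649–664.

[9] E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, *Machine Learning* 69 (2007) 169–192.

[10] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms* (Springer, Berlin, 1993).

[11] R. Jiang and A. Mokhtari, Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization, arXiv:2306.02212 (2023).

[12] C. Lemaréchal and C. Sagastizábal, An approach to variable metric bundle methods, in: *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences, Vol. 197 (Springer, Berlin, 1994) 144–162.

[13] C. Lemaréchal and C. Sagastizábal, Variable metric bundle methods: From conceptual to implementable forms, *Mathematical Programming* 76 (1997) 393–410.

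[14] H. Li, K. Gruntkowska and P. Richtárik, Stabilized proximal point method via trust region control, arXiv:2604.02943 (2026).

[15] H. Lin, J. Mairal and Z. Harchaoui, An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration, arXiv:1610.00960 (2016).

[16] Z. Lin and Z. Zhang, Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480 (2026).

[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[18] P. Ochs and T. Pock, Adaptive FISTA for non-convex optimization, arXiv:1711.04343 (2017).

[19] A.B. Taylor, J.M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, arXiv:1512.07516 (2015).

[20] B. Wang, S. Ma, J. Yang and D. Zhou, Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum, arXiv:2410.08890 (2024).
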